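\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Higher-Order Self-Normalization of\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals from distributionally robust optimization (DRO) can be Bartlett corrected with only two influence functions of the target functional, a property that He and Lam call higher-order self-normalization. We ask how much coverage accuracy $r$ influence functions can buy. For smooth function models, and uncertainty sets that are small and smoothly calibrated deformations of the usual divergence ball, we show that the optimal two-sided coverage error is exactly of order $n^{-r}$. It is attained by a $\chi^2$ ball whose center and radius are slightly randomized. Tuning the ball size alone gives at best the exponent $\lfloor r/2\rfloor+1$, and a corrected delta method at best $\lfloor(3r+2)/4\rfloor$. We also find that the delta method can match DRO when $r=2$, so that the advantage of DRO starts precisely at $r=3$. Our construction makes the coverage probability itself take finite differences of the functional, and our lower bounds come from testing against harmonic polynomials.
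\end{abstract}

\section{Introduction}

We study two-sided confidence intervals (CIs) for a functional $\psi(P_0)$, and ask how much must be known about the derivatives of $\psi$ to make the coverage error small. Distributionally robust optimization (DRO) takes the endpoints of the CI to be the two values
\begin{equation}\label{eq:dro}
\max/\min_P\ \psi(P)\quad\text{subject to}\quad P\in\mathcal U,
\end{equation}
where the uncertainty set $\mathcal U$ is usually a divergence ball around the empirical distribution $\hat P$ of $n$ observations. With a $\chi^2$ calibration of the ball size, the coverage error is $O(n^{-1})$. \citet{HL} remove the $n^{-1}$ term by adjusting the size. They observe that the adjustment uses only the first two influence functions of $\psi$, although the third enters the endpoints at the same order. They name this the \emph{higher-order self-normalizing} property, and contrast it with the delta method.

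Their observation suggests a quantitative question that does not appear to have been asked. Suppose that we may use the data and the first $r$ influence functions at $\hat P$ to design $\mathcal U$, and then solve \eqref{eq:dro} once. How small can the coverage error be?

Our main result is that, for smooth functions of means, the answer is $n^{-r}$. The rate is attained by a ball whose center and radius are randomly perturbed by a vanishing fraction of the radius. No smoothly calibrated set close to the usual ball does better. The exponent is about twice the best that can be had by adjusting the ball size. Table~\ref{tab} gives the comparison.

\begin{table}[h]
\centering
\caption{Best exponent $k$ in the coverage error $O(n^{-k})$, given $r$ influence functions}
\label{tab}
\begin{tabular}{ll|cccccccc}
\toprule
Method & Exponent & $r=1$&2&3&4&5&6&7&8\\
\midrule
DRO, center and size & exactly $r$ &1&2&3&4&5&6&7&8\\
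DRO, size only & exactly $\lfloor r/2\rfloor+1$ &1&2&2&3&3&4&4&5\\
Delta method & at most $\lfloor(3r+2)/4\rfloor$ &1&2&2&3&4&5&5&6\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is as follows. Moving the center along the gradient of $\psi$ makes the two tails unequal, and the coverage then responds linearly to the height of the level set of $\psi$. Moving the center across the gradient selects the place where this height is read. By correlating the two moves, we make the coverage probability take finite differences that the statistician never computes. The unavailable derivatives move the standardized endpoints by $O(n^{-r/2})$. The finite differences cancel every term that is linear in them, and what remains is their square.

We also draw an implication for the delta method. \citet[Section 5]{HL} argue that it needs the third influence function to remove the $n^{-1}$ term. Their calculation treats the shifts of the endpoints as nonrandom. We show that an estimated shift, built from the second influence function, cancels the third. The advantage of DRO that they anticipated is nevertheless real. It appears for every $r\ge3$, provided that the center is allowed to move.

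Our results have some limitations. They concern the smooth function model, for which Edgeworth expansions are available to every order. The lower bounds apply to rules that depend smoothly on the estimated quantities, as analytic corrections do. The construction is asymptotic, and we make no claim about small samples. We do not know whether randomization is necessary, or whether the bound for the delta method is attained when $r\ge4$.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} defines the rules that we compare. Sections~\ref{sec:upper} and~\ref{sec:lower} state the results. Sections~\ref{sec:techupper} and~\ref{sec:techlower} prove the upper and lower bounds. Some shorter proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

\subsection{DRO, Empirical Likelihood and Bartlett Correction}
Divergence-based DRO \citep{BT} gives asymptotically exact CIs \citep{LZ,DGN} through its duality with empirical likelihood \citep{Owen}. For smooth function models, \citet{DHR} reduce the coverage error of empirical likelihood to $O(n^{-2})$ with a factor that involves two derivatives, and \citet{Cor} determines which divergences admit such a factor. \citet{HL} correct a sign in the former result. Assuming an Edgeworth expansion, they also obtain error $O(n^{-3/2})$ for general divergences and von Mises functionals. Thus the upper bounds for DRO in the first two columns of Table~\ref{tab} are known. Adjusted and extended empirical likelihood also reach $O(n^{-2})$ \citep{LC,TW}, and \citet{LBGN} reach $n^{-3/2}$, up to logarithms, for Wasserstein projections. \citet{Hall90} translates empirical likelihood regions to make them second-order correct. That translation is not randomized and does not replace any derivative.

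\subsection{Other Higher-Order Methods}
Repeated inversion of an Edgeworth expansion gives any order of accuracy, at the price of more derivatives at each step \citep{Hall83,Withers}. The ABC interval of \citet{DE} combines two derivatives with exact evaluations of the functional. The iterated bootstrap \citep{HM} uses no derivatives, but evaluates $\psi$ on nested resamples, so it lies outside our comparison. \citet{HJ} relate the attainable coverage error for a mean to the number of finite moments. We know of no earlier lower bound in terms of the number of influence functions.

We borrow several devices. Our expansions follow \citet{BG}, and the vanishing of odd-order terms is as in \citet{BH}. Randomized CIs are classical for discrete data \citep{Stevens}, and random finite differences are familiar in stochastic approximation \citep{Spall}. Removing Gaussian noise by adding imaginary noise is a device from measurement error models \citep{Stef}.

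\section{Calibration with $r$ Influence Functions}\label{sec:setting}

Let $X_1,\dots,X_n$ be i.i.d.\ from $P_0$ on $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$, and let $\psi(P)=g(E_PX)$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Fix $\alpha\in(0,1)$, and put
\[
\e=n^{-1/2},\quad z=\Phi^{-1}(1-\alpha/2),\quad \Gamma=\Sigma^{1/2},\quad
\sigma=|\Gamma\nabla g(\mu)|,\quad u=\Gamma\nabla g(\mu)/\sigma,\quad \Pi=I-uu^\top .
\]
A hat indicates that $P_0$ is replaced by $\hat P$, and hence $\mu$ by $\bar X$. The coverage error of a CI is its probability of containing $g(\mu)$, minus $1-\alpha$.

\begin{assumption}\label{ass}
The function $g$ is infinitely differentiable near $\mu$, and $\nabla g(\mu)\ne0$. All moments of $P_0$ are finite and $\Sigma$ is nonsingular. For every $k$, if $Q$ is a basis of the polynomials of degree at most $k$ modulo those that are $P_0$-a.s.\ constant, then Cram\'er's condition $\limsup_{|t|\to\infty}|Ee^{\ii t\cdot Q(X)}|<1$ holds.
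\end{assumption}

By van der Corput's lemma, the last condition holds when $X$ is a polynomial function of a random vector with a nonzero absolutely continuous component. Variances, correlations and regression coefficients are therefore included.

The $k$-th influence function at $\hat P$ is $\nabla^kg(\bar X)[x_1-\bar X,\dots,x_k-\bar X]$. Given the data, knowing the first $r\ge1$ of them amounts to knowing
\[
\hat J=\big(\nabla g(\bar X),\dots,\nabla^rg(\bar X)\big).
\]
Let $\hat m$ be any finite list of sample central moments that includes $\hat\Sigma$.

\begin{defn}\label{def}
A rule of order $r$ draws a seed $\omega$ with density $p(\e,\hat m,\hat J,\omega)$ relative to a fixed, compactly supported probability measure $\nu$ on a Euclidean space. It then proceeds in one of the following ways.
\begin{enumerate}
\item A \emph{DRO rule} solves \eqref{eq:dro} over a set with $\{E_PX:P\in\mathcal U\}=\bar X+\e K$. Here $K$ is within Hausdorff distance $O(\e^{2r+1})$ of a convex body with support function $H(\vartheta)=H(\vartheta;\e,\hat m,\hat J,\omega)$.
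\item A \emph{ball-size rule} solves \eqref{eq:dro} over
\[
\mathcal U=\{\hat PL: L\ge0,\ \hat EL=1,\ \hat E\phi(L)\le\phi''(1)\rho^2/(2n)\},\qquad \rho=\rho(\e,\hat m,\hat J,\omega)>0 .
\]
Here $\phi$ is convex, smooth near $1$, and satisfies $\phi(1)=\phi'(1)=0<\phi''(1)$.
\item A \emph{delta rule} reports $[g(\bar X)-\e H_-,\ g(\bar X)+\e H_+]$, with $H_\pm=H_\pm(\e,\hat m,\hat J,\omega)>0$.
\end{enumerate}
The functions $p,H,\rho,H_\pm$ do not depend on $n$, $P_0$ or $g$. They are infinitely differentiable near $\e=0$, for $\hat\Sigma$ nonsingular, $\nabla g(\bar X)\ne0$ and $\vartheta\ne0$. The descriptions need only hold outside an event of probability $O(\e^{2r+1})$.

A DRO rule is \emph{$\delta$-close} if, at $\e=0$, the function $\vartheta\mapsto H(\hat\Gamma^{-1}\vartheta)-z$ and its first two derivatives on the unit sphere are bounded by $\delta$.
\end{defn}

Nonrandomized rules correspond to a point mass $\nu$. Delta rules include all finite Cornish--Fisher corrections with plug-in coefficients. Every ball-size rule is a DRO rule, with
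\begin{equation}\label{eq:ball}
H(\vartheta)=\rho|\hat\Gamma\vartheta|-\e\rho^2\,\frac{\phi'''(1)}{6\phi''(1)}\,
\frac{\hat E(\vartheta\cdot(X-\bar X))^3}{|\hat\Gamma\vartheta|^2}+O(\e^2).
\end{equation}
This is the expansion of \citet{HL} for a linear objective; see Appendix~\ref{app:ball}. In particular, the usual ball and its Bartlett-corrected version are $0$-close.

\section{Optimal Coverage Error Reduction}\label{sec:upper}

For a seed $\omega=(s,y,\rho)\in\mathbb R\times\mathbb R^d\times(0,\infty)$, put
\[
\xi=s\hat u+\hat\Pi y,\qquad L_\xi(x)=1+\e\,\xi^\top\hat\Gamma^{-1}(x-\bar X).
\]
We use the $\chi^2$ ball translated to the center $\hat PL_\xi$:
\begin{equation}\label{eq:set}
\mathcal U_\omega=\{\hat PL:\ L\ge0,\ \hat EL=1,\ \hat E(L-L_\xi)^2\le\rho^2/n\}.
\end{equation}
Thus $s$ moves the center along the gradient and $y$ moves it across.

Fix $0<\delta<z$. Under $\nu$, let $(s,y)$ be uniform on the ball of radius $\delta/4$ in $\mathbb R^{d+1}$, and let $\rho$ be independent of it and uniform on $[\rho_0-\delta/4,\rho_0+\delta/4]$. By monotonicity, there is $\rho_0$ with $|\rho_0-z|\le\delta/2$ and
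\begin{equation}\label{eq:first}
\int\{\Phi(\rho-s)-\Phi(-\rho-s)\}\,d\nu=1-\alpha .
\end{equation}
The whole correction is carried by a small tilt of $\nu$.

\begin{thm}\label{thm:upper}
Let $r\ge1$. There is a seed density of the form
\begin{equation}\label{eq:tilt}
p=1+\sum_{l=1}^{l_0}b_l(\e,\hat m,\hat J)\,w_l(\omega),\qquad b_l=O(\e),
\end{equation}
determined by $(r,d,\alpha,\delta)$, for which \eqref{eq:set} is a $\delta$-close DRO rule of order $r$ and
\begin{equation}\label{eq:main}
P\Big(\min_{\mathcal U_\omega}\psi\le\psi(P_0)\le\max_{\mathcal U_\omega}\psi\Big)=1-\alpha+O(n^{-r})
\end{equation}
for every $(P_0,g)$ satisfying Assumption~\ref{ass}. Moreover, \eqref{eq:main} remains true along a sequence $\delta=\delta_n\to0$ that depends only on $(r,d,\alpha)$.
\end{thm}

Along this sequence the endpoints are $\psi(\hat P)\pm z\hat\sigma n^{-1/2}+o_p(n^{-1/2})$, so the correction costs nothing in length to first order.

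\section{Limits of Self-Normalization}\label{sec:lower}

\subsection{Optimality}
The lower bounds need only Gaussian data and polynomial functionals. Let $d\ge3$. We say that a rule is \emph{limited to $n^{-k}$} if, for $P_0=N(0,I_d)$ and some polynomial $g(x)=x_1+A(x_2,x_3)$,
\[
\liminf_{n\to\infty}\ n^k\,|\text{coverage error}|>0 .
\]

\begin{thm}\label{thm:lower}
There is $\delta_0=\delta_0(r,d,\alpha)>0$ such that every $\delta_0$-close DRO rule of order $r$ is limited to $n^{-r}$.
\end{thm}

The case $r=1$ shows that the second influence function in the correction of \citet{HL} cannot be dispensed with. The case $r=2$ shows that a third is needed to go beyond $n^{-2}$.

\subsection{Comparisons with Ball-Size Tuning and the Delta Method}

\begin{thm}\label{thm:compare}
\begin{enumerate}
\item Every ball-size rule of order $r$, with any divergence, is limited to $n^{-\lfloor r/2\rfloor-1}$.
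\item Every delta rule of order $r$ is limited to $n^{-\lfloor(3r+2)/4\rfloor}$.
\end{enumerate}
\end{thm}

Both exponents are smaller than $r$ exactly when $r\ge3$. Both classes allow randomization, so the gain in Theorem~\ref{thm:upper} is not due to randomization alone. The first bound is attained by ordinary Edgeworth inversion (Appendix~\ref{app:inv}). The next result shows that the second is attained when $r=2$, and hence when $r=3$.

\begin{proposition}\label{prop:delta}
Let $\hat v=\hat\Gamma\hat u$. There is a smooth function $\hat c$ of $\hat m$, $\nabla g(\bar X)$ and $\nabla^2g(\bar X)$ such that, under Assumption~\ref{ass}, the CI
\[
g(\bar X)+\frac{z^2}{3n}\,\hat v^\top\nabla^2g(\bar X)\hat v\ \pm\ \frac{\hat\sigma}{\sqrt n}\Big(z+\frac{\hat c}{n}\Big)
\]
has coverage error $O(n^{-2})$.
\end{proposition}

\section{Technical Developments for Coverage Error Reduction}\label{sec:techupper}

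\subsection{The Roadmap}
We first show that the coverage error under the untilted law $\nu$ depends only on the level set $M=\{x:g(x)=g(\mu)\}$. We then express this error through balls of radius zero, whose coverage events force the estimated level set to agree with $M$. At radius zero, the unavailable derivatives can be replaced by finite differences in the position of the center. Finally, the coefficients of our expansions lie in a finite-dimensional space of analytic functions of the seed. Whatever can be done at radius zero can therefore be reproduced by a tilt on the support of $\nu$.

\subsection{Expansions and Their Bookkeeping}
Let $\mathcal R$ be the ring of polynomials in the central moments of order at least three and the derivatives $\partial^\beta g(\mu)$, $|\beta|\ge2$, whose coefficients are smooth functions of $(\Sigma,\nabla g(\mu))$. Give $\partial^\beta g(\mu)$ weight $|\beta|-1$, and everything else weight zero. The \emph{weight} of $f\in\mathcal R$ is the largest total weight of its monomials. Its \emph{order} is the largest $|\beta|$ that occurs, or $1$ if there is none. The order is at most the weight plus one. The plug-in estimate $\hat f$ is available to our rule when $f$ has order at most $r$. All elements of $\mathcal R$ below are given by formulas that do not depend on $(P_0,g)$.

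Let $Z=\Gamma^{-1}(\bar X-\mu)/\e$. Let $\zeta$ be $\sqrt n$ times the centered sample mean of a basis as in Assumption~\ref{ass}, of sufficiently high degree. Every plug-in estimate is a smooth function of $\e\zeta$ near zero. For functions of $\zeta$, a bound $O(\e^k)$ allows a factor that is polynomial in $|\zeta|$.

We use Theorem 20.1 of \citet{BR} in the following form. Under Cram\'er's condition and with $N+2$ moments, for bounded Borel $F$, the expectation $EF(\zeta)$ differs from the integral of $F$ against the Edgeworth density with terms through $\e^N$ by at most the sum of two quantities. One is $o(\e^N)\sup|F|$. The other is a constant times the Gaussian average of the oscillation of $F$ over balls of radius $2e^{-cn}$, for some $c>0$.

Let $E^*$ denote integration against an Edgeworth density of high order, multiplied by a smooth radial cutoff that equals one for $|\zeta|\le\log n$ and zero for $|\zeta|\ge2\log n$. Our integrands are smooth, apart from jumps across level sets of functions whose gradients are bounded away from zero. Hence $E$ and $E^*$ agree on them up to any prescribed power of $\e$, and the event $|\zeta|>\log n$ is negligible.

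Suppose that $S=u\cdot Z+s+O(\e)$ and $R=O(\e^k)$, $k\ge1$, with the same bounds on derivatives. For $0\le v\le1$, the function $S+vR$ can replace $u\cdot Z$ as a coordinate of integration. Therefore $E^*[\hat f\,\ind\{S+vR\le t\}]$ is smooth in $(v,t)$. Differentiating it in $v$ is the same as inserting a factor $R$ and applying $-\partial_t$. Taylor's theorem in $v$ gives
\begin{equation}\label{eq:taylor}
E^*[\hat f\,\ind\{S+R\le t\}]=\sum_{i<N}\frac{(-\partial_t)^i}{i!}E^*[\hat fR^i\,\ind\{S\le t\}]+O(\e^{kN}),
\end{equation}
and this expansion can be differentiated in $t$ and in any smooth parameters.

The mean of the center of \eqref{eq:set} is
\[
x(s,y)=\bar X+\e\hat\Gamma(s\hat u+\hat\Pi y).
\]
By Bessel's inequality, the means of the members of $\mathcal U_\omega$ lie in the ellipsoid $\{x(s,y)+\e\hat\Gamma k:|k|\le\rho\}$. Each point of the ellipsoid is attained by $L_{\xi+k}$, and all these weights are nonnegative outside an event of probability $O(\e^N)$ for every $N$. So \eqref{eq:set} defines a DRO rule with $H(\hat\Gamma^{-1}\vartheta)=\rho|\vartheta|+\xi\cdot\vartheta$, which is $\delta$-close.

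Let $\e D(s,y)$ be the distance from $x(s,y)$ to $M$ in the norm $|\hat\Gamma^{-1}\cdot|$, with the sign of $g(x(s,y))-g(\mu)$. Write $D_0=D(0,0)$. The CI covers exactly when the ellipsoid meets $M$, that is, when $|D(s,y)|\le\rho$. For $f\in\mathcal R[\e]$, and for any function $F(s,y,t)$, define
\[
G[f](s,y,t)=E^*[\hat f\,\ind\{D(s,y)\le t\}],\qquad F^\sharp(s,y,\rho)=F(s,y,\rho)-F(s,y,-\rho).
\]
Up to a negligible error, the coverage probability under \eqref{eq:tilt} is
\begin{equation}\label{eq:cov}
\int G[1]^\sharp\,d\nu+\sum_l\int w_l\,G[b_l]^\sharp\,d\nu .
\end{equation}

\begin{lem}\label{lem:exp}
Let $f\in\mathcal R$ have weight $k$ and order $k'$. For every $N$, locally uniformly in $(s,y,t)$ and together with derivatives,
\[
G[f]=f\,\Phi(t-s)+\sum_{j=1}^N\e^j\{f_j\Phi(t-s)+\pi_j(s,y,t)\varphi(t-s)\}+O(\e^{N+1}).
\]
Here $\pi_j$ is a polynomial. Its coefficients and $f_j$ belong to $\mathcal R$, with weight at most $k+j$ and order at most $k'+j$.
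\end{lem}

\begin{proof}
Differentiation in $\mu$ raises the weight and the order by at most one. So the $\e^j$ term of the Taylor expansion of $\hat f$ is a polynomial in $\zeta$, of weight at most $k+j$ and order at most $k'+j$.

The signed distance to $M$ vanishes at $\mu$ for every choice of the norm. By implicit differentiation of the equations for the nearest point, its $i$-th derivatives at $\mu$ belong to $\mathcal R$. Rescaling about $\mu$ shows that they have weight $i-1$. Consequently
\begin{equation}\label{eq:D}
D(s,y)=u\cdot Z+s+\sum_{j=1}^N\e^jD^{(j)}(\zeta,s,y)+O(\e^{N+1}),
\end{equation}
where $D^{(j)}$ is a polynomial of weight at most $j$, and hence of order at most $j+1\le k'+j$.

Now apply \eqref{eq:taylor} with $S=u\cdot Z+s$. The cutoff can be removed from the resulting integrals at negligible cost. Each Edgeworth term is a differential operator, with coefficients polynomial in the moments, applied to a Gaussian density. Integrate by parts, and regress $\zeta$ on the standard normal variable $u\cdot Z$. This gives the stated form and introduces only factors of weight zero. The inverse covariance of $\zeta$ does not appear. The formulas may therefore be written in terms of all monomials in $X-\mu$, whether or not these are linearly independent under $P_0$.
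\end{proof}

\subsection{Reduction to the Level Set}
Write $M$ near $\mu$ as a graph, by defining $h$ through
\[
g\big(\mu+\Gamma(\Pi y+h(y)u)\big)=g(\mu),\qquad h(0)=0 .
\]
Then $h(y)=h(\Pi y)$, and $h$ has Taylor series $\sum_{|\gamma|\ge2}h_\gamma y^\gamma$. The coefficient $h_\gamma$ belongs to $\mathcal R$, with weight $|\gamma|-1$ and order at most $|\gamma|$.

Let $\mathcal I\subset\mathcal R$ consist of the polynomials in the central moments and the $h_\gamma$, with coefficients smooth in $(\Sigma,u)$. Within $\mathcal I$ we count $h_\gamma$ as having weight $|\gamma|-1$ and order $|\gamma|$. Elements of $\mathcal I$ depend on $g$ only through $M$ and its orientation.

Conversely, suppose that $f\in\mathcal R$ depends on $g$ only in this way, for every $(P_0,g)$ satisfying Assumption~\ref{ass}. We may then evaluate $f$ at the function
\begin{equation}\label{eq:canon}
\tilde g(\mu+\Gamma v)=u\cdot v-h(v),
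\end{equation}
which has the same oriented level set through $\mu$. This rewrites $f$ as an element of $\mathcal I$ without raising its weight or order.

\begin{lem}\label{lem:base}
For every $N$ we have $\int G[1]^\sharp d\nu=1-\alpha+\sum_{j=1}^N\e^je_j+O(\e^{N+1})$, where $e_j\in\mathcal I$ has weight and order at most $j$. The same holds when $\nu$ is replaced by the point mass at $(0,0,z)$.
\end{lem}

\begin{proof}
The leading term is \eqref{eq:first}. The $d\times(d+1)$ matrix $(\hat u,\hat\Pi)$ has orthonormal rows, and the law of $(s,y)$ is rotation invariant. Hence the conditional law of $(\xi,\rho)$ given the data does not involve $\hat u$. The coverage probability thus depends on $g$ only through $M$. By Lemma~\ref{lem:exp} and \eqref{eq:canon}, $e_j$ belongs to $\mathcal I$ and has weight at most $j$.

It remains to exclude order $j+1$. Let $h_{j+1}$ be the homogeneous part of $h$ of degree $j+1$. It already has weight $j$, so it can enter $e_j$ only linearly, through $D^{(j)}$ and the leading Gaussian density. For the function \eqref{eq:canon}, the part of $D^{(j)}$ that contains it is
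\[
-h_{j+1}(Z+y)+y\cdot\nabla h_{j+1}(Z).
\]
The first term comes from the distance and the second from $\hat u$. Both are functions of $(\Pi Z,y)$ alone. Their contribution to $G[1]^\sharp$ is therefore a function of $y$ times $\varphi(\rho-s)-\varphi(\rho+s)$. This is odd in $s$ and integrates to zero.
\end{proof}

Lemma~\ref{lem:base} is the self-normalizing property of \citet{HL} at every order. Call $f=\sum_{j=1}^{2r-1}\e^jf_j$ \emph{admissible} if each $f_j$ belongs to $\mathcal I$ and has weight and order at most $j$. In particular, $e=\sum_{j=1}^{2r-1}\e^je_j$ is admissible. For $f\in\mathcal R[\e]$, put
\[
\mathcal Kf=\varphi(0)^{-1}\,\partial_tG[f](0,0,0).
\]

\begin{lem}\label{lem:invert}
For every admissible $e$ there is an admissible $f$ with $\mathcal Kf=-e+O(\e^{2r})$.
\end{lem}

\begin{proof}
Let $f_j\in\mathcal I$ have weight and order at most $j$. By the coarea formula, $\mathcal Kf_j$ is a weighted integral of $\hat f_j/|\nabla_\zeta D_0|$ over the surface $\{D_0=0\}$. On this surface $\bar X\in M$, so the level set of $g$ through $\bar X$ is $M$ itself. Thus $\hat u$ and $\hat h_\gamma$, like $D_0$, depend on $g$ only through $M$ and its orientation. The same is then true of $\mathcal Kf_j$, and of each coefficient in its expansion. By Lemma~\ref{lem:exp} and \eqref{eq:canon},
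\[
\mathcal K(\e^jf_j)=\e^jf_j+(\text{an admissible series divisible by }\e^{j+1})+O(\e^{2r}).
\]
We can now solve for $f_1,\dots,f_{2r-1}$ in turn.
\end{proof}

\subsection{Replacing Derivatives by Finite Differences}
Call a quantity \emph{attainable} if it equals a finite sum $\sum_l\Lambda_lG[b_l]+O(\e^{2r})$, where each $b_l\in\e\mathcal R[\e]$ has order at most $r$, and each $\Lambda_l$ evaluates a function of $(s,y,t)$, or one of its partial derivatives, at a fixed point.

\begin{lem}\label{lem:attain}
If $f$ is admissible, then $\mathcal Kf$ is attainable.
\end{lem}

\begin{proof}
Every monomial of $f$ has weight less than $2r$, so it contains at most one factor $h_\gamma$ with $|\gamma|>r$. Such a factor occurs in $f_j$ only if $|\gamma|\le j$. Hence
\begin{equation}\label{eq:split}
f=b_0+\sum_{r<|\gamma|<2r}b_\gamma\,\e^{|\gamma|-1}h_\gamma,
\end{equation}
where $b_0,b_\gamma\in\e\mathcal R[\e]$ have order at most $r$. The term $\mathcal Kb_0$ is attainable by definition.

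For fixed $y$, split the rescaled height of the level set into an available and an unavailable part:
\[
\eta(y)=\sum_{2\le|\gamma|\le r}\e^{|\gamma|-1}h_\gamma y^\gamma=O(\e),\qquad
\theta(y)=\sum_{r<|\gamma|\le2r}\e^{|\gamma|-1}h_\gamma y^\gamma=O(\e^r).
\]
Monomials are linearly independent, so each $\e^{|\gamma|-1}h_\gamma$ in \eqref{eq:split} is a linear combination, with numerical coefficients, of finitely many values of $\theta$. It suffices to show that $\mathcal K(b\theta)$ is attainable for fixed $y$ and for $b\in\e\mathcal R[\e]$ of order at most $r$.

By the definition of $\hat h$, the equation $g(x(s,y))=g(\bar X)$ holds at $s=\hat\eta+\hat\theta+O(\e^{2r})$. Expanding $\nabla g$ about $\bar X$ gives
\[
\partial_s\,g(x(s,y))\big|_{s=\hat\eta}=\e\hat\sigma\{\hat\lambda+O(\e^r)\},
\]
where $\lambda=1+O(\e)$ is an element of $\mathcal R[\e]$ of degree less than $r$ in $\e$ and of order at most $r$. Since $\hat\theta=O(\e^r)$,
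\[
g(x(\hat\eta,y))=g(\bar X)-\e\hat\sigma\{\hat\lambda\hat\theta+O(\e^{2r})\}.
\]
Expanding $g$ between $\bar X$ and its nearest point on $M$ gives
\[
g(\bar X)-g(\mu)=\e\hat\sigma D_0\{1+O(\e D_0)\}.
\]
The event $D(\hat\eta,y)\le0$ is the event $g(x(\hat\eta,y))\le g(\mu)$. By the last two displays, it has the form $D_0\le\hat\lambda\hat\theta+O(\e^{2r})$. The remainder affects a strip of measure $O(\e^{2r})$. For $b'\in\mathcal R[\e]$, formula \eqref{eq:taylor} with $k=r$ and $N=2$ therefore gives
\begin{equation}\label{eq:probe}
E^*[\hat b'\,\ind\{D(\hat\eta,y)\le0\}]=G[b'](0,0,0)+\varphi(0)\,\mathcal K(b'\lambda\theta)+O(\e^{2r}).
\end{equation}
We can also apply the argument for \eqref{eq:taylor} to $D(s+v\hat\eta,y)$. Differentiation in $v$ now inserts a factor $\hat\eta$ and applies $\partial_s$. So the left side of \eqref{eq:probe} equals
\[
\sum_{i<2r}\frac1{i!}\,\partial_s^iG[b'\eta^i](0,y,0)+O(\e^{2r}).
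\]
Take $b'$ to be $b$ times the inverse of $\lambda$ modulo $\e^r$. Then $b'\lambda\theta=b\theta+O(\e^{2r})$, and every $b'\eta^i$ lies in $\e\mathcal R[\e]$ and has order at most $r$. Comparing the two expressions shows that $\mathcal K(b\theta)$ is attainable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemmas~\ref{lem:base}, \ref{lem:invert} and~\ref{lem:attain}, there are $\Lambda_l$ and $b_l$ as above with
\begin{equation}\label{eq:cancel}
\int G[1]^\sharp d\nu+\sum_l\Lambda_lG[b_l]=1-\alpha+O(\e^{2r}).
\end{equation}
Let $\mathcal V$ be the span of $\Phi(t-s)$ and the functions $\pi(s,y,t)\varphi(t-s)$ with $\deg\pi\le N_0$. Choose $N_0$ so that $\mathcal V$ contains the coefficients of every $G[b_l]$ through $\e^{2r}$.

We claim that $(F,c)\mapsto F^\sharp+c$ is injective from $\mathcal V\oplus\mathbb R$ into $L^2(\nu)$. Let $F=a\Phi(t-s)+\pi\varphi(t-s)$, and suppose that $F^\sharp+c$ vanishes $\nu$-almost everywhere. It then vanishes everywhere, by analyticity. Put $\rho=s+x$ and let $s\to\infty$. Since $F(s,y,-s-x)\to0$,
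\[
c+a\Phi(x)+\pi(s,y,s+x)\varphi(x)\longrightarrow0 .
\]
The left side is a polynomial in $s$, so it is identically zero. Letting $x\to-\infty$ and $x\to\infty$ gives $c=a=0$, and then $\pi=0$. This proves the claim.

Consequently $F^\sharp+c\mapsto\Lambda_lF$ is a well-defined linear functional on a finite-dimensional subspace of $L^2(\nu)$. It is represented by a smooth function $w_l$ in that subspace:
\[
\int w_l\,d\nu=0,\qquad \int w_lF^\sharp\,d\nu=\Lambda_lF\quad(F\in\mathcal V).
\]
Define $p$ by \eqref{eq:tilt}, using the plug-in estimates $\hat b_l$. It integrates to one, and it is positive for large $n$ when $|\zeta|\le2\log n$. On the negligible event where it fails to be a density, use $p=1$. By Lemma~\ref{lem:exp},
\[
\int w_lG[b_l]^\sharp\,d\nu=\Lambda_lG[b_l]+O\big((1+\|w_l\|_\infty)\e^{2r+1}\big),
\]
where the norm is taken over the support of $\nu$. Together with \eqref{eq:cov} and \eqref{eq:cancel}, this proves \eqref{eq:main}.

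Finally, let $\delta$ vary. The series $e$ is a linear combination of finitely many fixed admissible series. The coefficients are $\nu$-integrals of fixed continuous functions, so they stay bounded as $\delta\to0$. Apply Lemmas~\ref{lem:invert} and~\ref{lem:attain} to each fixed series separately. Then $\Lambda_l$ and $\mathcal V$ do not depend on $\delta$, and the bounds on $b_l$ and on the remainder in \eqref{eq:cancel} are uniform in $\delta$. Only $\|w_l\|_\infty$ can grow, and it does not depend on $(P_0,g)$. Let $\delta_n\to0$ so slowly that $\max_l\|w_l\|_\infty\le n^{1/4}$ for large $n$. Then $p=1+O(n^{-1/4})$ when $|\zeta|\le2\log n$, and the coverage error is still $O(\e^{2r})$. \qed

\section{Technical Developments for the Lower Bounds}\label{sec:techlower}

\subsection{The Second Variation of the Coverage}
Let $P_0=N(0,I_d)$ and $g(x)=x_1+\tau A(x')$, where $x'=(x_2,x_3)$, $A$ is a polynomial and $|\tau|\le1$. Put $Y=(Z_2,Z_3)$ and $a(y)=A(\e y)/\e$. The variables $Z_1$, $Y$ and $\hat m$ are independent, and $\hat J$ depends on the data only through $Y$.

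Consider a DRO rule. We may take $K$ to be exactly the body with support function $H$, because this changes the coverage by $O(\e^{2r+1})$. The endpoints are then $g(0)+\e(Z_1\pm U_\pm)$, where
\[
U_\pm=\max_{k\in K}\ \pm\{k_1+\tau a(Y+k')-\tau a(0)\}.
\]
For a delta rule the same holds with $U_\pm=H_\pm\pm\tau\{a(Y)-a(0)\}$. Integrating out $Z_1$, the coverage is $C_n(\tau)+O(\e^{2r+1})$, where
\[
C_n(\tau)=E\int\{\Phi(U_+)+\Phi(U_-)-1\}\,p\,d\nu .
\]
Here we restrict $\hat m$ to a small fixed neighborhood of its population value $m$, and $Y$ to $|Y|\le\log n$. The excluded event has probability smaller than any power of $\e$.

The maximizers solve $k=\nabla H(\pm\nabla g(\bar X+\e k))$. By the implicit function theorem, $U_\pm$ is smooth in $(\e,\tau,Y,\hat m,\omega)$, with derivatives bounded by polynomials in $|Y|$. Expand in $\e$ and in $\hat m-m$, whose moments are polynomials in $1/n$. This gives
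\begin{equation}\label{eq:Cn}
C_n(\tau)=\sum_{j=0}^{2r}\e^jC^{(j)}(\tau)+O(\e^{2r+1}),
\end{equation}
together with two derivatives in $\tau$.

We next compute the coefficient of $\tau^2$ at $\tau=0$. Put $b=a(Y+\cdot)$. The derivative of $\hat J$ in $\tau$ is
\[
\dot J(b)=\big(\e^{1-j}\nabla^jb(0)\big)_{j=1}^r .
\]
At $\tau=0$, let $z_\pm=H(\pm\mathbf e_1)$, where $\mathbf e_1$ is the first coordinate vector. Let $\kappa_\pm$ and $R_\pm$ be the gradient and Hessian of $H$ in $(\vartheta_2,\vartheta_3)$ at $\pm\mathbf e_1$. If $\hat J$ is held fixed, differentiating the maximum twice gives
\[
U_\pm=z_\pm\pm\tau\{b(\kappa_\pm)-a(0)\}+\tfrac12\tau^2\,\nabla b(\kappa_\pm)^\top R_\pm\nabla b(\kappa_\pm)+O(\tau^3).
\]
Let $\langle\cdot\rangle$ denote the average over $(\hat m,\omega)$ at $\tau=0$. We now allow for the dependence on $\hat J$, and collect powers of $a(0)$. The coefficient of $\tau^2$ is the expectation of a polynomial in $Y$, so the restriction on $Y$ can be removed at negligible cost. The result is the quadratic form
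\begin{equation}\label{eq:form}
\mathcal E_n(a)=E_Y\big[\mathcal A_n(b)+a(0)\mathcal B_n(b)\big]-c_na(0)^2,\qquad b=a(Y+\cdot),
\end{equation}
where
\begin{align*}
c_n&=\tfrac12\sum_\pm\langle z_\pm\varphi(z_\pm)\rangle,\\
\mathcal B_n(b)&=\sum_\pm\langle z_\pm\varphi(z_\pm)b(\kappa_\pm)\rangle-\beta_n\cdot\dot J(b),\\
\mathcal A_n(b)&=\tfrac12\sum_\pm\big\langle\varphi(z_\pm)\{\nabla b(\kappa_\pm)^\top R_\pm\nabla b(\kappa_\pm)-z_\pm b(\kappa_\pm)^2\}\big\rangle+\mathcal A_n'(b).
\end{align*}
Here $\beta_n$ is the gradient in $\hat J$ of
\begin{equation}\label{eq:beta}
E_{\hat m}\int\{\varphi(H(\mathbf e_1))-\varphi(H(-\mathbf e_1))\}\,p\,d\nu .
\end{equation}
Each term of $\mathcal A_n'(b)$ is an average, with bounded coefficient, of a component of $\dot J(b)$ times a component of $\dot J(b)$, $b(\kappa_\pm)$ or $\nabla b(\kappa_\pm)$. For a delta rule the same formulas hold with $H_\pm$ in place of $H(\pm\mathbf e_1)$, and with $\kappa_\pm=0$ and $R_\pm=0$.

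The calibration has much freedom in $\mathcal A_n'$ and $\beta_n$, but these involve only the first $r$ derivatives of $a$ at $Y$. To exploit this, we remove the noise $Y$. Let $W\sim N(0,I_2)$ be independent of $Y$, and put $V=Y+\ii W$. For every polynomial $\pi$,
\begin{equation}\label{eq:imag}
E\pi(V)=\pi(0).
\end{equation}
The function $y\mapsto\mathcal E_n(a(y+\cdot))$ is a polynomial. Let $\tilde{\mathcal E}_n(a)$ be its expectation at $y=\ii W$. Write $(\mathsf B_na)(v)=\mathcal B_n(a(v+\cdot))$. On polynomials, $\mathsf B_n$ is a differential operator with constant coefficients and constant term $2c_n$. We use the same letter for a quadratic form and its symmetric bilinear form. By \eqref{eq:form} and \eqref{eq:imag}, for any polynomials $a$ and $b$,
\begin{equation}\label{eq:key}
\tilde{\mathcal E}_n(a,b)=\mathcal A_n(a,b)+\tfrac12E\big[a(\ii W)\,\mathsf B_nb(V)+b(\ii W)\,\mathsf B_na(V)\big]-c_nE[a(\ii W)b(\ii W)].
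\end{equation}

\begin{lem}\label{lem:test}
Let $1\le\ell\le r$ be an integer, and suppose that a rule of order $r$ is not limited to $n^{-\ell}$. Then $\tilde{\mathcal E}_n(a,b)\to0$ for all fixed polynomials $a,b$ with $\deg a+\deg b\le2\ell+2$.
\end{lem}

\begin{proof}
By \eqref{eq:Cn}, the hypothesis forces $C^{(0)}(\tau)=1-\alpha$ and $C^{(j)}(\tau)=0$ for $1\le j\le2\ell$, for every $A$ and $\tau$. Differentiating twice in $\tau$ gives $\mathcal E_n(A(\e\,\cdot)/\e)=O(\e^{2\ell+1})$ for every $A$. By polarization, if $a$ and $b$ are homogeneous of degrees $i$ and $j$, then
\[
\mathcal E_n(a,b)=O(\e^{2\ell+3-i-j}).
\]
So $\mathcal E_n(a,b)\to0$ whenever $\deg a+\deg b\le2\ell+2$. Translation does not raise degrees, and hence $\tilde{\mathcal E}_n(a,b)$ is a fixed finite linear combination of such terms.
\end{proof}

We will use one standard identity. If $q$ is a homogeneous harmonic polynomial, then $q(-\partial)e^{-|w|^2/2}=q(w)e^{-|w|^2/2}$. Integration by parts gives
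\begin{equation}\label{eq:harm}
E[q(W)\pi(W)]=E[(q(\partial)\pi)(W)].
\end{equation}
In particular, $q(W)$ is orthogonal to every polynomial in $W$ of lower degree.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $q$ be a nonzero real harmonic polynomial on $\mathbb R^2$, homogeneous of degree $r+1$. Then $\dot J(q)=0$, so $\mathcal A_n'(q)=0$. Also, $\mathsf B_nq(V)$ equals $2c_nq(\ii W)$ plus terms of degree at most $r$ in $W$. By \eqref{eq:key} and \eqref{eq:harm},
\[
\tilde{\mathcal E}_n(q,q)=\mathcal A_n(q)+(-1)^{r+1}c_n\,Eq(W)^2 .
\]
For a $\delta$-close rule with $\delta\le1$, at $\e=0$ and $\hat m=m$, we have $z_\pm=z+O(\delta)$, $\kappa_\pm=O(\delta)$ and $R_\pm=O(1)$. The constants do not depend on the rule. Since $q$ and $\nabla q$ vanish at the origin, $\mathcal A_n(q)=O(\delta^2)+o(1)$. Therefore
\[
\tilde{\mathcal E}_n(q,q)=(-1)^{r+1}z\varphi(z)\,Eq(W)^2+O(\delta)+o(1).
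\]
For small $\delta$ this does not tend to zero. Lemma~\ref{lem:test} with $\ell=r$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}
Let $\bar r=2\lfloor r/2\rfloor+2$, the smallest even integer greater than $r$. In both parts $z_\pm>0$, so $c_n\to c>0$.

\paragraph*{Ball-size rules.}
Take $a=y_1^2$ and $b=y_2^{\bar r}$. These depend on independent coordinates, so \eqref{eq:imag} and \eqref{eq:key} give
\[
\tilde{\mathcal E}_n(a,b)=\mathcal A_n(a,b)+\tfrac12\{Ea(\ii W)\,\mathcal B_n(b)+Eb(\ii W)\,\mathcal B_n(a)\}-c_n\,Ea(\ii W)\,Eb(\ii W).
\]
For Gaussian data, $\hat\Sigma-I$ and the third sample central moments are $O(\e)$ in every $L^k$. By \eqref{eq:ball}, in the same sense, $\kappa_\pm=O(\e)$, while $H(\mathbf e_1)-H(-\mathbf e_1)$ and its gradient in $\hat J$ are $O(\e^2)$. Thus $\beta_n=O(\e^2)$ by \eqref{eq:beta}.

We have $\dot J(b)=0$. If $r=1$, then $\dot J(a)=0$ as well. If $r\ge2$, then $\dot J(a)=O(\e^{-1})$, while $b(\kappa_\pm)$ and $\nabla b(\kappa_\pm)$ are $O(\e^3)$. In either case $\mathcal A_n(a,b)$, $\mathcal B_n(a)$ and $\mathcal B_n(b)$ tend to zero. Hence
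\[
\tilde{\mathcal E}_n(a,b)\to-c\,Ea(\ii W)\,Eb(\ii W)\ne0 .
\]
Lemma~\ref{lem:test} with $\ell=\bar r/2$ proves part 1.

\paragraph*{Delta rules.}
Let $\ell=\lfloor(3r+2)/4\rfloor$ and $k=r-\ell$. Checking the four residues of $r$ modulo $4$ gives $2\ell\ge r+\lfloor r/2\rfloor$. It follows that
\begin{equation}\label{eq:arith}
0\le2k\le r,\qquad \bar r+2k\le2\ell+2 .
\end{equation}
Suppose that the rule is not limited to $n^{-\ell}$. Since $\kappa_\pm=0$, we have $\mathsf B_n=2c_nF_n(\partial)$ for a polynomial $F_n$ of degree at most $r$. Also $\mathcal A_n(a,b)=0$ whenever $a$ is homogeneous of degree greater than $r$. For such $a$, and $\deg a+\deg b\le2\ell+2$, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:deltakey}
E\big[a(\ii W)\,F_n(\partial)b(V)+b(\ii W)\,F_n(\partial)a(V)-a(\ii W)b(\ii W)\big]\to0 .
\end{equation}
The convergence is uniform over simultaneous rotations of $a$ and $b$. We may therefore replace $F_n$ by its average over rotations, and write $F_n(\partial)=\sum_{2i\le r}F_{n,i}\Delta^i$.

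First take $a=y_1^{\bar r}$ and $b=y_2^{2k}$, which \eqref{eq:arith} permits. By independence and \eqref{eq:imag}, the left side of \eqref{eq:deltakey} equals
\[
Ea(\ii W)\,\{(2k)!\,F_{n,k}-Eb(\ii W)\}.
\]
Hence $F_{n,k}\to(-1/2)^k/k!\ne0$.

Next take $b$ nonzero, harmonic and homogeneous of degree $j=r+1-2k$, and take $a=|y|^{2k}b$. The degrees add up to $2\ell+2$. We have $F_n(\partial)b=b$ and, by the mean value property, $E_Yb(V)=b(\ii W)$. So the first and third terms of \eqref{eq:deltakey} cancel. By \eqref{eq:harm} and \eqref{eq:imag}, the second term equals
\[
(-1)^j\,\big(b(\partial)F_n(\partial)a\big)(0)=(-1)^jF_{n,k}\;a(\partial)a .
\]
The constant $a(\partial)a=\sum_\gamma\gamma!\,a_\gamma^2$ is positive. Hence $F_{n,k}\to0$, a contradiction. \qed

\appendix

\section{Verification that Ball-Size Rules Are DRO Rules}\label{app:ball}
Normalize $\phi''(1)=1$. For a unit vector $\vartheta$, put $T=\vartheta\cdot(X-\bar X)$. By convexity, $\hat E[LT]$ is maximized over the ball by $L=(\phi')^{-1}(\e a(T-b))$, for any $a>0$ and $b$ that make both constraints hold with equality.

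Outside an event of probability smaller than any power of $\e$, the quantity $\e\max_i|X_i-\bar X|$ is small and any fixed number of sample absolute moments are bounded. We can then Taylor expand $L$. After division by $\e$ and $\e^2/2$, the constraints become
\[
-ab+O(\e)=0,\qquad a^2(\hat ET^2+b^2)+O(\e)=\rho^2 .
\]
Up to a remainder of any prescribed order in $\e$, the left sides are polynomials in $(a,b,\e,\vartheta,\hat m)$. At $\e=0$ the solution is $(a,b)=(\rho/|\hat\Gamma\vartheta|,0)$, and the Jacobian there is nonsingular. By the implicit function theorem, $\hat E[LT]/\e$ equals a smooth function $H$ of $(\vartheta,\e,\hat m,\rho)$, up to $O(\e^{2r+1})$ uniformly in $\vartheta$. Its first two terms are \eqref{eq:ball}. At $\e=0$ it is the support function of an ellipsoid, so its homogeneous extension is a support function for small $\e$.

\section{Nonrandomized Corrections}\label{app:inv}
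The substitution $(\e,\zeta)\mapsto(-\e,-\zeta)$ preserves the Edgeworth density and all plug-in estimates, and changes the sign of $D_0$. So, for a radius of the form $\rho=z+\sum_i\e^{2i}\hat c_i$ with $c_i\in\mathcal R$, the expansion of $P(|D_0|\le\rho)$ contains only even powers of $\e$.

\begin{proof}[Attainability in part 1 of Theorem~\ref{thm:compare}]
Use the $\chi^2$ ball with such a radius. Suppose that the $c_j$, $j<i$, have order at most $2j$ and make the coverage error $O(\e^{2i})$. By \eqref{eq:taylor} and Lemmas~\ref{lem:exp} and~\ref{lem:base}, the coefficient $f$ of $\e^{2i}$ in this error has order at most $2i$. Setting $c_i=-f/(2\varphi(z))$ reduces the error to $O(\e^{2i+2})$. We can continue while $2i\le r$, which gives the error $O(n^{-\lfloor r/2\rfloor-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Put
\[
T=\frac{g(\bar X)-g(\mu)+\e^2(z^2/3)\,\hat v^\top\nabla^2g(\bar X)\hat v}{\e\hat\sigma}.
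\]
This statistic has an expansion of the form \eqref{eq:D} with $s=0$, and it has the same parity as $D_0$. The proof of Lemma~\ref{lem:exp} gives
\[
P(|T|\le z)=1-\alpha+\e^2f+O(\e^4),
\]
with $f\in\mathcal R$ of weight at most two.

Let $q$ be the cubic Taylor term of $v\mapsto g(\mu+\Gamma v)/\sigma$. Through order $\e^2$, third derivatives enter $T$ only in the term
\[
\e^2\Big\{q(Z)-(u\cdot Z)\,\partial_uq(Z)+\frac{z^2}{3}\,\partial_u^2q(Z)\Big\}.
\]
The three parts come from $g(\bar X)$, from $\hat\sigma$ and from the estimated shift. For Gaussian $Z$, the conditional mean $Q(x)=E[q(Z)\mid u\cdot Z=x]$ has the form $q_3x^3+q_1x$. The expression in braces then has conditional mean
\[
Q(x)-xQ'(x)+\frac{z^2}{3}Q''(x)=2q_3\,x\,(z^2-x^2),
\]
which vanishes at $x=\pm z$. By \eqref{eq:taylor}, $f$ contains no third derivative. Taking $c=-f/(2\varphi(z))$ removes the $\e^2$ term, and parity removes the $\e^3$ term.
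\end{proof}

\end{document}
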